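\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,{\sf d}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Jrel}{J_{\mathsf{rel}}}

\begin{document}

\title{Rounding Age of Information in Memoryless Multiaccess Networks: A Shapley--Folkman Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed models of Age of Information (AoI) let every agent follow its own threshold rule and enforce capacity only on average. We bound what is lost when capacity must hold at every instant. The model is in continuous time, with generate-at-will updates, memoryless deliveries and time sharing. It has $N$ arbitrarily heterogeneous agents, each with finitely many transmission modes, and $r$ shared resources. For given long-run mode frequencies, every agent has an explicit ideal AoI distribution that no policy can improve stochastically. We prove that any frequencies with positive throughputs $\nu_k$ are realized exactly by a stationary policy that keeps the load of every resource constant, and whose AoI distributions lie at Wasserstein distances $W_k$ from the ideal ones with $\sum_k\nu_kW_k\le r$. The bound involves neither $N$ nor any channel parameter. For on--off agents it improves to $r/2$, and this constant is sharp. Consequently, for unbounded concave age costs, the optimum exceeds Whittle's relaxed bound by at most $2r$ times the cost of the most expensive agent. For $r$ channel types and bounded ratios of rates and weights, the relative gap is $\mathcal{O}(r/N)$, uniformly in the numbers of channels. We also treat power costs, deadline violations and the slotted single-channel model.
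\end{abstract}

\section{Introduction}
Age of Information (AoI) \cite{kaul12} measures how old the newest delivered update of a source is. When many sources, called agents below, share a wireless network, a low AoI requires deliveries that are both frequent and evenly spaced. The possible frequencies are described by the throughput region. It is much less clear how evenly the deliveries can be spaced, because each failed transmission disturbs the schedule of everyone else.

For one slotted channel with success probabilities $p_k$, Kadota et al. \cite{kadota18} proved that the average AoI per agent is at least
\begin{equation}\label{lb}
\frac{1}{2N}\Big(\sum_{k=1}^N p_k^{-1/2}\Big)^2+\frac12 ,
\end{equation}
and gave policies within constant factors of it. Talak et al. \cite{talak18} obtained a factor of two under general interference. Jiang \cite{jiang20} introduced a continuous-time model and used its fluid limit to derive thresholds that match \eqref{lb} to first order, for one channel and finitely many classes of agents. When the number of channels is proportional to $N$, the benchmark is Whittle's relaxation \cite{whittle88}, which imposes capacity only on average. Index policies approach it under a recurrence assumption \cite{ali20}, for two classes \cite{kri21}, or, with heterogeneous channels, under structural and attractor conditions \cite{zou21}. For finite weakly coupled Markov decision processes in discrete time, with budgets proportional to $N$, Zhang et al. \cite{zhang25} obtain a gap of $\mathcal{O}(1/\sqrt N)$ per arm without classes. Hong et al. \cite{hong26} give conditions for an $\mathcal{O}(1/N)$ gap in weakly coupled processes. Tripathi and Modiano \cite{debt21} reduce individual AoI targets to a queue stability problem, provided that the targets are achievable.

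The fluid analysis in \cite{jiang20} describes whole AoI distributions and suggests that their error is of order $1/N$. This raises three questions. \textbf{P1}: Which collections of AoI distributions can a finite network achieve? \textbf{P2}: What determines the distance to the relaxed model when no two agents are alike? \textbf{P3}: Is there one answer for a single channel, for many channels, and for channels of different kinds?

We show that the distance is controlled by the number $r$ of shared resources alone. Unless stated otherwise, our results concern continuous time, generate-at-will updates, memoryless deliveries and time sharing. The contributions are as follows.
\begin{itemize}
\item We characterize the achievable AoI distributions up to an error that does not grow with $N$. No policy beats the explicit ideal distributions determined by its mode frequencies (Theorem~\ref{thm_conv}). Conversely, all feasible frequencies with positive throughputs $\nu_k$ are realized exactly by a policy with
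\begin{equation}\label{main}
\sum_{k=1}^N \nu_k\,W_1\big(\text{AoI of agent }k,\ \text{ideal AoI of agent }k\big)\le r,
\end{equation}
where $W_1$ is the Wasserstein distance (Theorem~\ref{thm_main}). For on--off agents the bound is $r/2$, which is sharp. No classes, scaling regime or attractor assumption are needed, and the policy does not depend on a cost function.
\item For unbounded concave age costs, the gap to Whittle's relaxation is at most $2r$ times the largest cost of a single agent (Corollary~\ref{cor_sf}). With $r$ channel types and bounded ratios of rates and weights, the relative gap is $\mathcal{O}(r/N)$ for any numbers of channels. Costs $h^m$ with $m>1$ lose a further logarithmic factor.
\item For one slotted channel and arbitrary $p_k>0$, the bound \eqref{lb} is achieved within $3/\min_kp_k$ for every $N$.
\end{itemize}

The Shapley--Folkman theorem \cite{starr69} implies that a static separable problem with $r$ coupling constraints has a duality gap comparable to $r$ of its summands \cite{aubin76}. It does not give \eqref{main}, since scheduling imposes $r$ constraints at every time and on every sample path. Our proof borrows four ideas from queueing theory: partial balance \cite{whittle85,bonald03}, integral representations of product forms \cite{mm82}, the use of a product form to obtain bounds linear in the number of constraints \cite{swz14}, and the calibration of rates through a partition function \cite{jw10}. We combine them with a quantile inequality that charges the loss of each agent to its share of an $r$-dimensional integration by parts.

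Section~\ref{sec_exp} presents an example. Section~\ref{sec_model} defines the model and proves the converse. Section~\ref{sec_main} proves the main theorem. Sections~\ref{sec_app1} and~\ref{sec_app2} apply it, and Section~\ref{sec_cl} concludes.

\section{Illustrating Example of AoI Rounding}\label{sec_exp}
Let $n$ agents share a channel that delivers updates at the epochs of a Poisson process of rate $1$, and give each a share $1/n$. If capacity mattered only on average, an agent would wait for $n-1$ time units after each delivery and then hold the channel until the next one. Its mean AoI would be $(n+1/n)/2$.

Choosing an agent at random at each epoch gives mean AoI $n$, so the left side of \eqref{main} is about $n/2$. Round robin gives mean AoI $(n+1)/2$, and the left side of \eqref{main} is
\begin{equation}\label{rr}
n\cdot\frac1n\cdot\Big(\frac{n+1}{2}-\frac{n+1/n}{2}\Big)=\frac12\Big(1-\frac1n\Big).
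\end{equation}
Under round robin, the sorted ages are the distances to the last $n$ epochs. Given the distance $\Lambda$ to the epoch before these, they are distributed as $n$ sorted independent uniform variables on $[0,\Lambda]$. The agents thus look independent, with one common random threshold, and the fluctuation of this single variable causes the loss.

Round robin has no obvious counterpart for unequal agents and several resources, but the hidden variable does. We will use one hidden price per resource.

\section{Modeling Language for AoI with Shared Resources}\label{sec_model}
\subsection{Multi-Mode Continuous-Time AoI Model}
\begin{defi}\label{def_model}
A network consists of $N$ agents and a closed convex set $\mathcal{B}\subseteq\R^r$, with the following specifications.
\begin{enumerate}
\item Agent $k$ has finitely many \emph{modes}. Mode $j$ has a delivery rate $\mu_{kj}\ge0$ and a resource vector $a_{kj}\in\R^r$. The agent is \emph{on--off} if it has two modes and one of them has rate zero.
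\item An \emph{allocation} $x=(x_1,\dots,x_N)$ gives each agent a probability vector over its modes. Its load and throughputs are
\[
\ell(x)=\sum_{k,j}x_{kj}a_{kj},\qquad \nu_k=\sum_jx_{kj}\mu_{kj}.
\]
The feasible allocations form the set $\mathcal{X}=\{x:\ell(x)\in\mathcal{B}\}$, which is assumed nonempty.
\item A \emph{policy} chooses an allocation $\xi(t)$ based on the past. It is \emph{admissible} if $\xi(t)\in\mathcal{X}$ for all $t$, and \emph{stationary} if $\xi(t)$ is a function of the current AoI vector $\h(t)\in\R_+^N$.
\item The AoI $h_k(t)$ grows at unit speed and drops to zero at rate $\sum_j\xi_{kj}(t)\mu_{kj}$. Two deliveries never occur at the same time.
\end{enumerate}
\end{defi}

The model of \cite{jiang20} has $r=1$, $\mathcal{B}=[0,1]$, and two modes per agent, with $(\mu,a)=(0,0)$ and $(p_k,1)$. There, time sharing just means that the agent served at a Poisson epoch is drawn at random. In general, modes can represent channels, access points or power levels. Note that $r$ is the dimension of the resource space, so $\mathcal{B}$ may have any number of facets.

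\subsection{Ideal AoI Distribution}
Fix an agent and omit its index. For a probability vector $x$ over its modes and $s\in[0,1]$, put
\begin{equation}\label{phi}
\varphi_x(s)=\max\Big\{\sum_j\mu_jv_j:\ 0\le v_j\le x_j,\ \sum_jv_j\le s\Big\}.
\end{equation}
This is the largest throughput that fits into a fraction $s$ of the time. It is Lipschitz and jointly concave in $(x,s)$. As a function of $s$ it has slope $\mu_j$ on an interval of length $x_j$, with the rates in decreasing order. In particular,
\begin{equation}\label{phib}
\nu s\le\varphi_x(s)\le\nu .
\end{equation}

\begin{defi}
The \emph{ideal AoI} $h^\circ$ of $x$ has the tail $G_x(t)=\Pr(h^\circ>t)$ defined by $G_x'=-\varphi_x(G_x)$ and $G_x(0)=1$.
\end{defi}

If $\nu=0$, then $h^\circ=\infty$. If $\nu>0$, then \eqref{phib} gives
\begin{equation}\label{sand}
(1-\nu t)^+\le G_x(t)\le e^{-\nu t},
\end{equation}
and the inverse of $G_x$ and the mean of $h^\circ$ are
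\begin{equation}\label{quant}
Q_x(s)=\int_s^1\frac{\dx u}{\varphi_x(u)},\qquad \E h^\circ=\int_0^1\frac{u\dx u}{\varphi_x(u)} .
\end{equation}
For an on--off agent that uses rate $p$ for a fraction $x$ of the time, this mean is $(x+1/x)/(2p)$.

\begin{lemma}\label{lem_thr}
Let $f\propto e^{-u}$ be a probability density on $\R_+$. Suppose that $u$ is convex with slope $\mu_j$ on $I_j$, where the possibly empty intervals $I_j$ partition $\R_+$. Put $y_j=\int_{I_j}f$. Then $f$ is the ideal density of $y$, and $u'(Q_y(s))=\varphi_y'(s)$ for almost all $s$. Every ideal density with positive throughput has this form.
\end{lemma}
\begin{IEEEproof}
Let $G$ be the tail of $f$. Then $f(t)=\int_t^\infty u'f=\sum_j\mu_j\int_{I_j\cap(t,\infty)}f$. The largest ages carry the largest rates, so this sum attains the maximum in \eqref{phi}, and $f=\varphi_y(G)$. Conversely, differentiating $f=\varphi_y(G)$ gives $-f'/f=\varphi_y'(G)$. This is a nondecreasing step function, and the remaining claims follow.
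\end{IEEEproof}

By renewal theory, $f$ is the stationary AoI density of an isolated agent that uses mode $j$ while its age is in $I_j$. So the ideal distributions are those of threshold rules. No policy does better, as we now show.

\begin{theorem}\label{thm_conv}
Take any policy, initial distribution, agent $k$ and horizon $T$. Let $\bar x=\frac1T\E\int_0^T\xi_k(\tau)\dx\tau$ and $\bar G(t)=\frac1T\int_0^T\Pr(h_k(\tau)>t)\dx\tau$. Then $\bar G(t)\ge G_{\bar x}(t)-t/T$ for all $t\ge0$.
\end{theorem}
\begin{IEEEproof}
The age grows at unit speed. Hence $\bar G$ is absolutely continuous, $\bar G(0)=1$, and $-T\bar G'(t)$ is the expected number of visits to level $t$ during $[0,T]$. Two visits are separated by a delivery at an age above $t$. The expected number of such deliveries is $T\sum_j\mu_jv_j$, where
\[
v_j=\frac1T\E\int_0^T\xi_{kj}(\tau)1\{h_k(\tau)>t\}\dx\tau\le\bar x_j,\qquad\sum_jv_j=\bar G(t).
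\]
Therefore $-\bar G'\le\varphi_{\bar x}(\bar G)+1/T$ almost everywhere. Since $\varphi_{\bar x}$ is nondecreasing, the derivative of $G_{\bar x}-\bar G$ is at most $1/T$ wherever this difference is positive. The difference vanishes at $0$, which proves the claim.
\end{IEEEproof}

\subsection{Connection with Whittle's Relaxation}
A \emph{cost} is a continuous nondecreasing function $c:\R_+\to\R_+$ with $c(0)=0$. Given costs $c_1,\dots,c_N$, define
\[
J=\limsup_{T\to\infty}\frac1T\int_0^T\sum_k\E c_k(h_k(t))\dx t,\qquad
C_k(x)=\int_0^\infty G_{x_k}\dx c_k,\qquad
\Jrel=\min_{x\in\mathcal{X}}\sum_kC_k(x).
\]
The value $G_x(t)$ is continuous in $x$, so $C_k$ is lower semicontinuous and the minimum is attained. Theorem~\ref{thm_conv} and Fatou's lemma, along horizons on which the mean allocation converges, give $J\ge\Jrel$ for every admissible policy. This argument uses the constraint only on average, and independent threshold rules attain $\Jrel$ under the averaged constraint. Thus $\Jrel$ is the value of Whittle's relaxation.

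\section{Rounding Theorem and Stationary Regime}\label{sec_main}
\subsection{Rounding Theorem}
\begin{theorem}\label{thm_main}
In the model of Definition~\ref{def_model}, let $x$ be any allocation with $\nu_k>0$ for all $k$, and let $h_k^\circ$ be the ideal AoI of $x_k$. There are a stationary policy $\xi(\h)$ and numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k\le r$ such that the following hold.
\begin{enumerate}
\item $\ell(\xi(\h))=\ell(x)$ for every $\h$. In particular, the policy is admissible if $x\in\mathcal{X}$.
\item From every initial state, the law of $\h(t)$ converges in total variation to the same law $\pi$, and all moments stay bounded. Moreover, $\E_\pi\xi(\h)=x$.
\item Under $\pi$, the density of $h_k$ is at most $\nu_k$, and $\Pr(h_k^\circ>t)\le\pi(h_k>t)\le e^{-\nu_kt}$ for all $t\ge0$.
\item $\E_\pi h_k-\E h_k^\circ\le\varepsilon_k/\nu_k$. If agent $k$ is on--off, the bound is $\varepsilon_k/(2\nu_k)$.
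\item $\E_\pi c(h_k)\le(1+2\varepsilon_k)\,\E c(h_k^\circ)$ for every concave cost $c$.
\end{enumerate}
\end{theorem}

The distance $W_1$ is the integral of the absolute difference of two tails. By part~3 it equals the difference of means in part~4, so \eqref{main} follows. The upper tail in part~3 is that of the constant policy $\xi\equiv x$. Hence no agent does worse than under stationary randomized scheduling. The proof takes up the next three subsections.

\subsection{Construction of the Policy}
We begin with three reductions. Discard the modes with $x_{kj}=0$. Merge the modes of an agent that have equal rates, always using them in the proportions given by $x_k$. Finally, subtract $\sum_ix_{ki}a_{ki}$ from each $a_{kj}$, which shifts all loads by $-\ell(x)$. None of this changes the ideal distributions. We may thus assume that $x_{kj}>0$, that each agent has distinct rates, and that
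\begin{equation}\label{center}
\sum_jx_{kj}a_{kj}=0\quad\text{for all }k.
\end{equation}
Identify the span of the $a_{kj}$ with $\R^d$, where $d\le r$. If $d=0$, integration over $\R^d$ means evaluation at $0$.

Let $\mathcal{V}_k=\{\eta:\sum_jx_{kj}\eta_j=0\}$ and $\mathcal{V}=\prod_k\mathcal{V}_k$. For offsets $\theta\in\mathcal{V}$ and prices $\lambda\in\R^d$, define
\begin{equation}\label{L}
L_\theta(\h,\lambda)=\sum_k\max_j\big(\mu_{kj}h_k-\theta_{kj}-\lambda\cdot a_{kj}\big),\qquad
Z(\theta)=\int_{\R_+^N}\int_{\R^d}e^{-L_\theta(\h,\lambda)}\dx\lambda\dx\h .
\end{equation}
Let $j_k=j_k(h_k,\lambda)$ be the maximizing mode, with ties resolved in a fixed order.

\begin{lemma}\label{lem_cal}
The function $Z$ is finite and attains its maximum on $\mathcal{V}$. Let $\theta$ be a maximizer, and let $(\h,\Lambda)$ have density $e^{-L_\theta}/Z(\theta)$. Then $\Pr(j_k=j)=x_{kj}$, and for every $\h$,
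\begin{equation}\label{ibp}
\E\Big[\sum_ka_{kj_k}\,\Big|\,\h\Big]=0,\qquad
\E\Big[\Lambda\cdot\sum_ka_{kj_k}\,\Big|\,\h\Big]=-d .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\eta\in\mathcal{V}_k$, averaging with the weights $x_{kj}$ gives
\begin{equation}\label{coer}
\max_j(\mu_{kj}h-\eta_j)\ge\nu_kh .
\end{equation}
If $h=0$ and $\eta\ne0$, the left side is also positive, because some $\eta_j$ is negative. By homogeneity and compactness, it is at least $\alpha(h+|\eta|)$ for some $\alpha>0$.

By \eqref{center}, the linear map $A\lambda=(\lambda\cdot a_{kj})_{k,j}$ takes values in $\mathcal{V}$. It is injective on $\R^d$. Decreasing $\alpha$ if needed, we get $L_\theta\ge\alpha(\|\h\|_1+|\theta+A\lambda|)$. Hence $Z$ is finite and continuous, and it tends to zero as the distance from $\theta$ to the range of $A$ grows. It is also invariant under translation by that range. So it has a maximizer.

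For each $\lambda$, the mode $j_k$ is the unique maximizer for all but finitely many $h_k$. By dominated convergence, the derivative of $\log Z$ in a direction $\zeta\in\mathcal{V}$ is $\E\sum_k\zeta_{kj_k}$, and it vanishes at $\theta$. Take $\zeta_{ki}=1\{i=j\}-x_{kj}$ for one agent $k$, and zero for the others. This gives $\Pr(j_k=j)=x_{kj}$.

For fixed $\h$, the function $\lambda\mapsto e^{-L_\theta}$ is locally Lipschitz and decays exponentially. Its gradient is $e^{-L_\theta}\sum_ka_{kj_k}$ almost everywhere. The identities $\int\nabla e^{-L_\theta}\dx\lambda=0$ and $\int\operatorname{div}(\lambda e^{-L_\theta})\dx\lambda=0$ give \eqref{ibp}.
\end{IEEEproof}

\begin{algorithm}
\caption{Price-Averaging Scheduler}\label{alg}
\textbf{Initialization}: Choose $\theta\in\mathcal{V}$ that maximizes $Z$, and put $L=L_\theta$.\\
\textbf{In state $\h$}: Use the allocation
\[
\xi_{kj}(\h)=\Pr(j_k=j\mid\h)=\frac{\int1\{j_k(h_k,\lambda)=j\}\,e^{-L(\h,\lambda)}\dx\lambda}{\int e^{-L(\h,\lambda)}\dx\lambda}.
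\]
\end{algorithm}

The policy is Algorithm~\ref{alg}. The first identity in \eqref{ibp} is part~1 of the theorem. From now on $(\h,\Lambda)$ has the law in Lemma~\ref{lem_cal}, and $\pi$ is the marginal law of $\h$. Then $\E_\pi\xi=x$. Define
\begin{equation}\label{eps}
\varepsilon_k=-\E[\Lambda\cdot a_{kj_k}],\qquad\text{so that}\qquad\sum_k\varepsilon_k=d\le r .
\end{equation}

\subsection{Stationary Regime}
Write $\bar\mu_k(\h)=\sum_j\xi_{kj}(\h)\mu_{kj}$ for the delivery rates, and $e^{-U}$ for the density of $\pi$. The function $U$ is Lipschitz. Differentiation under the integral sign shows that $\partial_kU=\bar\mu_k$ almost everywhere. This is a continuous-state form of partial balance \cite{whittle85}, and it yields invariance.

\begin{lemma}\label{lem_inv}
The law $\pi$ is invariant under Algorithm~\ref{alg}.
\end{lemma}
\begin{IEEEproof}
Let $S(\h,s)=\exp(-\int_0^s\sum_k\bar\mu_k(\h+\tau\one)\dx\tau)$ be the probability of no delivery for time $s$. Let $\h^k$ be $\h$ with coordinate $k$ set to zero. By the theorems of Rademacher and Fubini,
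\begin{equation}\label{bal}
e^{-U(\h)}S(\h,s)=e^{-U(\h+s\one)},\qquad
\int_0^\infty\bar\mu_k(\h)e^{-U(\h)}\dx h_k\le e^{-U(\h^k)} .
\end{equation}
The first relation holds along almost every line parallel to $\one$, and the second along almost every line parallel to axis $k$.

Start from $\pi$, and let $\pi_t^n$ be the law of $\h(t)$ restricted to the event of fewer than $n$ deliveries. We show by induction that $\pi_t^n\le\pi$ for all $t$, starting with $\pi_t^0=0$. For $g\ge0$, decomposition at the last delivery gives
\[
\int g\dx\pi_t^{n+1}=\int S(\h,t)g(\h+t\one)\dx\pi
+\sum_k\int_0^t\!\int\bar\mu_k(\h)S(\h^k,s)g(\h^k+s\one)\dx\pi_{t-s}^n\dx s .
\]
By \eqref{bal}, the first term is the $\pi$-integral of $g$ over $\{\min_ih_i>t\}$. In the $k$th summand, replace $\pi^n_{t-s}$ by $\pi$, integrate out $h_k$, and use \eqref{bal}. The map $(\h^k,s)\mapsto\h^k+s\one$ has unit Jacobian. So the summand is at most the $\pi$-integral of $g$ over $\{h_k=\min_ih_i\le t\}$. These regions partition $\R_+^N$ up to a null set, which completes the induction.

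The rates are bounded, so letting $n\to\infty$ shows that the law of $\h(t)$ is at most $\pi$. Both are probability measures, and hence they are equal.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}, part 2]
Let $\nu_-=\min_k\nu_k$ and $V=\|\h\|_1$. By \eqref{L}, \eqref{ibp} and \eqref{coer}, there is a constant $b$ such that
\[
\sum_k\bar\mu_k(\h)h_k=\E\Big[L+\sum_k\theta_{kj_k}\,\Big|\,\h\Big]-d\ge\nu_-V-b .
\]
For $q\ge1$ we have $V^q-(V-h_k)^q\ge h_kV^{q-1}$. The generator $\mathcal{G}$ therefore satisfies
\[
\mathcal{G}V^q\le V^{q-1}(qN+b-\nu_-V)\le b_q-\tfrac12\nu_-V^q
\]
for some constant $b_q$. By Dynkin's formula, all moments are bounded in time.

Choose $R$ such that $j_k$ is the fastest mode whenever $h_k\ge R$ and $|\lambda|\le1$. The probability $\Pr(|\Lambda|\le1\mid\h)$ is positive and continuous in $\h$. Thus $\bar\mu_k$ is bounded away from zero on bounded subsets of $\{h_k\ge R\}$. Consider the event that nobody delivers in $[0,R]$, and that agents $1,\dots,N$ then deliver once each, in this order, in $(R,R+1]$. It shows that the law of $\h(R+1)$ dominates a positive multiple of Lebesgue measure on $\{1>h_1>\dots>h_N>0\}$, uniformly over any bounded set of initial states.

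We use Harris' theorem \cite{hm11} in the following form. Suppose a Markov kernel $P$ satisfies $PV\le\beta V+b'$ with $\beta<1$, and has a uniform minorization on every sublevel set of $V$. Then $P$ has a unique invariant law, and its iterates converge to that law in total variation. We have checked both conditions for the kernel at time $R+1$, and Lemma~\ref{lem_inv} identifies the law as $\pi$. The distance to $\pi$ is nonincreasing in $t$, so convergence holds in continuous time.
\end{IEEEproof}

\subsection{Distance to the Ideal Distributions}
Fix an agent $k$ and omit its index, writing $I=j_k$ for its random mode. Put $\eta_j=\theta_j+\Lambda\cdot a_j$ and $y_j=\Pr(I=j\mid\Lambda)$. Given $\Lambda$, the age $h$ has density proportional to $\exp(-\max_j(\mu_jh-\eta_j))$. By Lemma~\ref{lem_thr}, this is the ideal density of the random vector $y$. By Lemma~\ref{lem_cal}, $\E y=x$. Since $\varphi_y(u)$ is concave in $y$, Jensen's inequality gives
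\begin{equation}\label{delta}
\delta(u)\triangleq\E\frac{1}{\varphi_y(u)}-\frac{1}{\varphi_x(u)}\ge0,\qquad0<u\le1 .
\end{equation}
Also $\sum_jx_j\eta_j=0$ and $\E\theta_I=\sum_jx_j\theta_j=0$. In particular, $\varepsilon=-\E\eta_I$. The next inequality connects $\varepsilon$ with the AoI distribution.

\begin{lemma}\label{lem_key}
$\displaystyle 0\le\int_0^1\varphi_x(u)\delta(u)\dx u\le\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be uniform on $(0,1)$ and independent of $\Lambda$, and realize the age as $h=Q_y(\sigma)$. Then $\mu_I=\varphi_y'(\sigma)$ by Lemma~\ref{lem_thr}. Let $I^\circ$ be the mode with $\mu_{I^\circ}=\varphi_x'(\sigma)$. It has law $x$ and is independent of $\Lambda$, so $\E\eta_{I^\circ}=0$. Because $I$ maximizes $\mu_jh-\eta_j$,
\[
\E[(\mu_{I^\circ}-\mu_I)h]\le\E[\eta_{I^\circ}-\eta_I]=\varepsilon .
\]
On the other hand, \eqref{quant} and Fubini's theorem give
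\[
\E[(\mu_{I^\circ}-\mu_I)h\mid\Lambda]
=\int_0^1\big(\varphi_x'(s)-\varphi_y'(s)\big)\int_s^1\frac{\dx u}{\varphi_y(u)}\dx s
=\int_0^1\Big(\frac{\varphi_x(u)}{\varphi_y(u)}-1\Big)\dx u .
\]
The expectation of the right side is $\int_0^1\varphi_x\delta$, which is nonnegative by \eqref{delta}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}, parts 3--5]
Lemma~\ref{lem_key} shows that $\varepsilon\ge0$.

\emph{Part 3.} Apply Theorem~\ref{thm_conv} to the process started from $\pi$ and let $T\to\infty$. This gives the lower bound on the tail. The density of $h$ is $\E\varphi_y(G_y(t))$. It is continuous and nonincreasing, and its value at $0$ is $\E\sum_jy_j\mu_j=\nu$.

The function $L$ is jointly convex. Pr\'ekopa's theorem \cite{prekopa73} states that marginals of log-concave functions are log-concave. Applied to $1\{h>t\}e^{-L}$, it shows that $\log\pi(h>t)$ is concave in $t$. This function has value $0$ and right derivative $-\nu$ at $t=0$, which gives the upper bound.

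\emph{Part 4.} By \eqref{quant}, \eqref{phib}, \eqref{delta} and Lemma~\ref{lem_key},
\begin{equation}\label{meangap}
\E h-\E h^\circ=\int_0^1u\,\delta(u)\dx u\le\frac1\nu\int_0^1\varphi_x(u)\delta(u)\dx u\le\frac{\varepsilon}{\nu}.
\end{equation}
Now let the agent be on--off. If only one mode survived the reductions, the left side is zero. Otherwise let $\mu_0=0$, $\mu_1=p$ and $\tau=\eta_1-\eta_0$. Given $\Lambda$, the threshold is $\tau^+/p$, so $y_1=1/(1+\tau^+)$. If $\tau<0$, then $y_1=1$ and $(x_1-y_1)\tau\ge0$. Hence
\[
\varepsilon=\E\sum_j(x_j-y_j)\eta_j=\E[(x_1-y_1)\tau]\ge\E\Big[(x_1-y_1)\Big(\frac1{y_1}-1\Big)\Big]=x_1\E\frac1{y_1}-1 .
\]
The conditional mean age is $(y_1+1/y_1)/(2p)$, and $\nu=px_1$. Therefore $\E h-\E h^\circ=(x_1\E[1/y_1]-1)/(2\nu)\le\varepsilon/(2\nu)$.

\emph{Part 5.} Let $c'$ be the right derivative of $c$, and put $g(s)=c'(Q_x(s))$. This function is nonnegative and nondecreasing. Let $\bar g=\int_0^1g$. By \eqref{phib} and Chebyshev's integral inequality,
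\[
\E c(h^\circ)=\int_0^1\frac{u\,g(u)}{\varphi_x(u)}\dx u\ge\frac1\nu\int_0^1u\,g(u)\dx u\ge\frac{\bar g}{2\nu}.
\]
Concavity gives $c(Q_y(s))-c(Q_x(s))\le g(s)(Q_y(s)-Q_x(s))$. Using $\int_0^ug\le u\bar g$ and \eqref{meangap}, we obtain
\[
\E c(h)-\E c(h^\circ)\le\int_0^1g(s)\int_s^1\delta(u)\dx u\dx s\le\bar g\int_0^1u\,\delta(u)\dx u\le\frac{\bar g\varepsilon}{\nu}\le2\varepsilon\,\E c(h^\circ).
\]
This completes the proof of Theorem~\ref{thm_main}.
\end{IEEEproof}

\begin{coro}\label{cor_sf}
Let the costs $c_k$ be concave and unbounded, let $\Jrel<\infty$, and let $x^*$ attain $\Jrel$. Then Algorithm~\ref{alg} for $x^*$ is admissible, and from every initial state
\[
\Jrel\le J\le\Jrel+2r\max_kC_k(x^*).
\]
\end{coro}
\begin{IEEEproof}
A finite value of $\Jrel$ forces $\nu_k>0$ for all $k$. By part~2 of Theorem~\ref{thm_main}, $J=\sum_k\E_\pi c_k(h_k)$. Now sum part~5 over the agents.
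\end{IEEEproof}

\begin{prop}\label{prop_sharp}
For all $r\ge1$ and $n\ge2$, there are a network of $rn$ on--off agents and an $x\in\mathcal{X}$ such that every admissible policy satisfies
\[
\liminf_{t\to\infty}\sum_k\nu_k\big(\E h_k(t)-\E h_k^\circ\big)\ge\frac r2\Big(1-\frac1n\Big).
\]
\end{prop}
\begin{IEEEproof}
Take $r$ separate copies of the system in Section~\ref{sec_exp}. In each copy the total delivery rate is at most $1$, so the deliveries can be realized as a subset of the epochs of a Poisson process of rate $1$. The $i$th smallest age at time $t$ is at least the time since the $i$th last epoch, truncated at $t$. The mean of this time tends to $i$. The expected sum of ages is thus asymptotically at least $n(n+1)/2$, and \eqref{rr} applies.
\end{IEEEproof}

So the constant $1/2$ for on--off agents is optimal, and the constant in \eqref{main} is optimal within a factor of two.

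\begin{remark}
The mode frequencies are preserved exactly. Any long-run constraints on them, such as individual power budgets or throughput guarantees, therefore remain satisfied and do not count toward $r$.
\end{remark}

\begin{remark}
In the scaling of \cite{jiang20}, $1/\nu_k=\mathcal{O}(N)$ and ages are divided by $N$. By \eqref{main}, the mean occupancy measure of the rescaled ages is then within $W_1$-distance $\mathcal{O}(r/N)$ of the ideal one, even if all agents differ.
\end{remark}

\section{Application 1: AoI in Heterogeneous Multiaccess Channels}\label{sec_app1}
\subsection{System Model}
There are $r$ channel types, with $M_i\ge1$ channels of type $i$. An agent is either idle or uses one channel, and on type $i$ agent $k$ delivers at rate $p_{ki}>0$. In Definition~\ref{def_model}, the resource vectors are $0$ and the unit vectors, and $\mathcal{B}=\prod_i[0,M_i]$. Feasible allocations are fractional matchings, that is, mixtures of assignments of agents to channels. This is a continuous-time version of the model in \cite{zou21}. The costs are $c_k=w_kc$ with weights $w_k>0$. Put
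\[
\kappa=\max_{i,k,l}\frac{p_{li}}{p_{ki}},\qquad\omega=\max_{k,l}\frac{w_k}{w_l}.
\]

\subsection{Continuous-Time Results}
\begin{theorem}\label{thm_multi}
In this model, let $c(h)=h$, or let $c$ be any unbounded concave cost. For all $N$ and $M_1,\dots,M_r$, Algorithm~\ref{alg} for a relaxed optimum $x^*$ achieves
\[
J\le\Big(1+\frac{16\kappa\omega r}{N}\Big)\Jrel .
\]
\end{theorem}
\begin{IEEEproof}
Giving every agent a small positive share shows that $\Jrel<\infty$. Take agents $k\ne l$, and replace both $x_k^*$ and $x_l^*$ by their average. The load is unchanged, and both new throughputs are at least $\nu_l/(2\kappa)$. Let $\mathcal{E}$ be exponential with mean $1$, and let $\sigma$ be uniform on $(0,1)$. The optimality of $x^*$ and \eqref{sand} give
\begin{equation}\label{exch}
C_k(x^*)\le2\omega w_l\,\E c(2\kappa\mathcal{E}/\nu_l),\qquad C_l(x^*)\ge w_l\,\E c(\sigma/\nu_l).
\end{equation}
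By concavity, the first expectation is at most $2\kappa c(1/\nu_l)$, and the second is at least $c(1/\nu_l)/2$. Thus $C_k(x^*)\le8\kappa\omega C_l(x^*)$, which also holds for $l=k$. Averaging over $l$ gives $C_k(x^*)\le8\kappa\omega\Jrel/N$. Corollary~\ref{cor_sf} finishes the proof.
\end{IEEEproof}

The bound covers a fixed number of channels, a number proportional to $N$, and every regime between them.

\subsection{Slotted Single-Channel Results}
Now suppose that at most one agent transmits in each slot, and that agent $k$ succeeds independently with probability $p_k\in(0,1]$. The scheduler sees the outcomes. An age equals $1$ initially and in the slot after a delivery, and otherwise grows by one per slot. Let $\Delta_k$ be the upper long-run average of the expected age of agent $k$. An agent with throughput $\nu_k$ has $\Delta_k\ge(1+1/\nu_k)/2$ \cite{kadota18}.

\begin{theorem}\label{thm_slot}
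Let $x_k>0$, $\sum_kx_k\le1$ and $\nu_k=p_kx_k$. There are a randomized slotted policy and numbers $\varepsilon_k'\ge0$ with $\sum_k\varepsilon_k'\le3$ such that
\[
\Delta_k\le\frac12\Big(1+\frac1{\nu_k}\Big)+\frac{\varepsilon_k'}{\nu_k}\quad\text{for all }k.
\]
In particular, the bound \eqref{lb} is achieved within $3/\min_kp_k$.
\end{theorem}
\begin{IEEEproof}
The scheduler generates a Poisson process of rate $1$ and identifies its $i$th epoch with slot $i$. It runs Algorithm~\ref{alg} on the ages measured by this virtual clock, and draws the transmitting agent from $\xi(\h)$ at each epoch. The virtual ages start at zero and follow Definition~\ref{def_model}.

Fix an agent, omit its index, and put $z=1/\nu$. Let $a(t)$ count the epochs since its last delivery, and let $n=a+1$. The slotted age in slot $i$ is the value of $n$ just before epoch $i$. The generator satisfies
\begin{align*}
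\mathcal{G}(a^2-2za)&=2n-1-2z+\bar\mu z^2-\bar\mu(n-z)^2,\\
\mathcal{G}(h^2-2zh)&=2h-2z+\bar\mu z^2-\bar\mu(h-z)^2,\\
\mathcal{G}(a-h)^2&=1-\bar\mu(n-h)^2 .
\end{align*}
The moments of $h$ are bounded in time. So are those of $a$, because $\Pr(a>s)\le\Pr(h>s/2)+\Pr(\mathrm{Poisson}(s/2)>s)$. The expected time averages of the three right sides therefore tend to zero. Also $\E\bar\mu\to\nu$ and $(n-z)^2\le2(h-z)^2+2(n-h)^2$. It follows that
\begin{equation}\label{slot}
\limsup_{T\to\infty}\frac1T\int_0^T\E n(t)\dx t\le\frac{1+z}{2}+(2\E_\pi h-z)+1 .
\end{equation}
The expected sum of slotted ages over the epochs in $[0,T]$ equals $\int_0^T\E n(t)\dx t$. For any $\beta>1$, the first $i$ epochs lie in $[0,\beta i]$ except with exponentially small probability, and their ages sum to at most $i^2$. So the right side of \eqref{slot} also bounds $\Delta$.

By part~4 of Theorem~\ref{thm_main}, $2\E_\pi h-z\le(x^2+\varepsilon)z$. We may thus take $\varepsilon_k'=\nu_k+x_k^2+\varepsilon_k$, and these sum to at most $3$.

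For the last claim, let $P=\sum_lp_l^{-1/2}$ and $x_k=p_k^{-1/2}/P$. The average of $(1+1/\nu_k)/2$ over the agents is then \eqref{lb}, and $1/\nu_k=Pp_k^{-1/2}\le N/\min_lp_l$.
\end{IEEEproof}

\begin{remark}
An additive error $\mathcal{O}(1)$ is stated in \cite{jiang20} for a randomized threshold rule with finitely many classes. The convergence argument there does not provide a rate. Theorem~\ref{thm_slot} proves an error of this order for a different policy and without classes, when the $p_k$ are bounded away from zero.
\end{remark}

\section{Application 2: Non-Linear AoI Functions}\label{sec_app2}
\subsection{System Model}
We return to Definition~\ref{def_model}. The age functions studied in \cite{jiang20} are $\log(1+ah)$ and $h^m$. The logarithm and the powers $m\le1$ are concave, so Corollary~\ref{cor_sf} and Theorem~\ref{thm_multi} cover them. Here we treat powers $m>1$ and deadline violation probabilities.

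\subsection{Results}
\begin{theorem}\label{thm_pow}
Let $1\le r\le N$ and $c_k(h)=w_kh^m$, with $w_k>0$ and $m>1$. Suppose that $x^*$ attains $\Jrel<\infty$, and let $\mathcal{E}$ be exponential with mean $1$. Then Algorithm~\ref{alg} for $x^*$ achieves
\[
J\le\Jrel+m(m+1)\,r\,\E\big[(\log(N/r)+\mathcal{E})^{m-1}\big]\max_kC_k(x^*).
\]
In the continuous-time model of Section~\ref{sec_app1}, it follows that $J/\Jrel=1+\mathcal{O}\big((r/N)\log^{m-1}(eN/r)\big)$, with a constant that depends only on $m$, $\kappa$ and $\omega$.
\end{theorem}
\begin{IEEEproof}
Put $D_k(t)=\pi(\nu_kh_k>t)-\Pr(\nu_kh_k^\circ>t)$. Parts~3 and~4 of Theorem~\ref{thm_main} give
\begin{equation}\label{D}
0\le D_k(t)\le e^{-t},\qquad\sum_k\int_0^\infty D_k(t)\dx t\le r .
\end{equation}
Let $g(t)=mt^{m-1}$ and $t_0=\log(N/r)$. Since $g$ is increasing,
\[
\sum_k\int_0^\infty gD_k\le rg(t_0)+\int_{t_0}^\infty\big(g(t)-g(t_0)\big)Ne^{-t}\dx t=r\,\E g(t_0+\mathcal{E}).
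\]
The excess cost of agent $k$ is $w_k\nu_k^{-m}\int gD_k$. By \eqref{sand}, $w_k\nu_k^{-m}\le(m+1)C_k(x^*)$. This proves the first claim.

The derivation of \eqref{exch} did not use concavity. For $c(h)=h^m$ it yields $C_k(x^*)\le2\omega(2\kappa)^m\Gamma(m+2)\Jrel/N$, which proves the second claim.
\end{IEEEproof}

\begin{theorem}\label{thm_dead}
For every allocation with positive throughputs, Algorithm~\ref{alg} satisfies
\[
\sum_k\ \sup_{t\ge0}\big(\pi(h_k>t)-\Pr(h_k^\circ>t)\big)^2\le r .
\]
\end{theorem}
\begin{IEEEproof}
Both $\nu_kh_k$ and $\nu_kh_k^\circ$ have densities with values in $[0,1]$. Hence $D_k$ is $1$-Lipschitz. It is nonnegative and vanishes at $0$, so its graph lies above a triangle of height $\sup D_k$ and base $2\sup D_k$. Thus $(\sup D_k)^2\le\int D_k$, and \eqref{D} applies.
\end{IEEEproof}

For any $\gamma>0$, all but at most $r/\gamma^2$ agents therefore have violation probabilities within $\gamma$ of the ideal ones, for all deadlines at once. The number of exceptions does not depend on $N$.

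\section{Conclusions and Outlook}\label{sec_cl}
In a memoryless network with time sharing, any collection of single-agent threshold rules that is feasible on average can be rounded to a policy that is feasible at every instant. The rounding preserves all mode frequencies. It changes the AoI distributions by a total of at most $r$, when each is measured in units of its own mean inter-delivery time. This gives finite-network bounds for linear, concave and power costs and for deadline violations.

Several questions remain open. For agents that are not on--off, the best constant in \eqref{main} lies between $1/2$ and $1$. Our slotted result allows one transmission per slot, because simultaneous deliveries break the balance argument. Algorithm~\ref{alg} is centralized, and it evaluates integrals of a log-concave function in at most $r$ dimensions. It would be useful to know whether a contention protocol can achieve a bound of the same form.

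\end{document}
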